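\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\Control}{\mathsf{Control}}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\stb}{st}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\sk}{sk}
\DeclareMathOperator{\cred}{cr}
\newcommand{\caf}{\mathcal{CAF}}
\newcommand{\af}{\mathcal{AF}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{Possible Controllability of Control Argumentation Frameworks:\\
One Reduction for Four Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mailly determined the complexity of possible controllability for finite
Control Argumentation Frameworks under the complete, grounded, stable and
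preferred semantics, for both skeptical and credulous acceptance. His lower
bounds are inherited from theorems on Incomplete Argumentation Frameworks. We
give a short direct proof of the whole classification. All eight lower bounds
come from one graph, whose arguments are the literals and clauses of a formula
and one further argument, and from one lemma listing its complete extensions.
The only complexity results assumed are the classical ones on quantified
Boolean formulas.
\end{abstract}

\section{Introduction}
In abstract argumentation \cite{Dung95}, a debate is a directed graph of
arguments and attacks, and a semantics selects the sets of arguments that can
be accepted together. A Control Argumentation Framework (CAF) \cite{DMM18} adds
arguments that an agent may use or withhold, as well as arguments and attacks
about which she is uncertain. Mailly \cite{Mailly20} calls a CAF \emph{possibly
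controllable} when some choice of the agent and some resolution of the
uncertainty make a given target accepted. His main result
\cite[Propositions~3 and~4]{Mailly20} gives the complexity of this property for
finite CAFs and Dung's four semantics. The skeptical problem is
$\Sigma_2^P$-complete for the stable semantics and $\Sigma_3^P$-complete for
the preferred semantics. The six other problems are \NP-complete.

The substance of this result lies in the lower bounds, which \cite{Mailly20}
imports from the work of Baumeister, Neugebauer and Rothe on Incomplete
Argumentation Frameworks \cite{BNR18}. That work builds on the standard
translation of a formula into a graph \cite{DT96} and on a second construction
for the preferred semantics \cite{DBC02,DD18}.

We prove the full classification with a single variant of the standard
translation. Each clause attacks itself, and it attacks the literals of the
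innermost quantifier block directly. A clause is then never accepted, and
leaving it unsatisfied has two immediate effects: it prevents stability, and it
keeps the innermost literals out of the extension. The first effect gives
$\Sigma_2^P$-hardness and the second gives $\Sigma_3^P$-hardness. With only one
quantifier block, each choice of the agent leaves a unique complete extension,
and this gives the six \NP-hardness results. No complexity result about
argumentation is used.

Section~\ref{sec:background} fixes the notation and states the facts that we
assume. Section~\ref{sec:main} contains the proof. Section~\ref{sec:related}
compares it with earlier proofs and credits its ingredients, and
Section~\ref{sec:conclusion} sums up.

\section{Background}\label{sec:background}
\subsection{Propositional Logic and Quantified Boolean Formulas}
A \emph{literal} is a variable $v$ or its negation $\neg v$, and $\bar\ell$
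denotes the complement of the literal $\ell$. A set of literals is
\emph{consistent} if it contains no complementary pair. An \emph{assignment} to
a set $V$ of variables is a maximal consistent set of literals over $V$. A
\emph{clause} is a set of literals, and a \emph{CNF formula} $\varphi$ is a
finite set of clauses, which we may assume to be nonempty. A consistent set $L$
\emph{satisfies} $\varphi$ if it meets every clause of $\varphi$. Every
consistent superset of $L$ then satisfies $\varphi$ too.

Throughout, the variables of $\varphi$ are partitioned into three possibly empty
blocks $X,Y,Z$, and $\alpha,\beta,\gamma$ range over the assignments to $X,Y,Z$
respectively. The following problems are complete, under polynomial-time
many-one reductions, for \NP, $\Sigma_2^P$ and $\Sigma_3^P$ respectively
\cite{Cook71,Stockmeyer76,Wrathall76}.
\begin{description}
\item[(Q1)] With $Y=Z=\emptyset$: does some $\alpha$ satisfy $\varphi$?
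\item[(Q2)] With $Z=\emptyset$: is there an $\alpha$ such that no
  $\alpha\cup\beta$ satisfies $\varphi$?
\item[(Q3)] Is there an $\alpha$ such that, for every $\beta$, some
  $\alpha\cup\beta\cup\gamma$ satisfies $\varphi$?
\end{description}
Problem (Q2) is the usual $\exists\forall$ problem for the DNF formula
$\neg\varphi$.

\subsection{Abstract Argumentation and Control Argumentation Frameworks}
An \emph{argumentation framework} (AF) is a finite directed graph, with loops
allowed. Its nodes are \emph{arguments} and its edges are \emph{attacks}. A set
$S$ of arguments attacks $a$ if one of its members does, and it \emph{defends}
$a$ if it attacks every attacker of $a$. It is \emph{conflict-free} if it
attacks none of its members. A conflict-free set is
\begin{itemize}
\item a \emph{complete} extension ($\co$) if it equals the set of arguments
  that it defends;
\item a \emph{preferred} extension ($\pr$) if it is maximal among the complete
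  extensions;
\item the \emph{grounded} extension ($\gr$) if it is the least complete
  extension;
\item a \emph{stable} extension ($\stb$) if it attacks all the arguments outside
  it.
\end{itemize}
We use two basic facts from \cite{Dung95}. Stable extensions are complete. The
grounded extension exists, and it is the limit of the increasing sequence
obtained from $\emptyset$ by repeatedly replacing a set with the set of
arguments that it defends. Hence it is computable in polynomial time. It is clear from
the definitions that one can also test in polynomial time whether a set is
complete, and whether it is stable.

\begin{definition}[\cite{DMM18,Mailly20}]
A \emph{CAF} consists of disjoint finite sets $A_F$, $A_U$, $A_C$ of
\emph{fixed}, \emph{uncertain} and \emph{control} arguments, together with:
\begin{itemize}
\item three disjoint relations on $A_F\cup A_U$, namely the fixed attacks
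  $\rightarrow$, the uncertain attacks $\dashrightarrow$ and the conflicts of
  unknown direction $\rightleftarrows$;
\item the control attacks
  ${\Rrightarrow}\subseteq A_C\times(A_F\cup A_U\cup A_C)$.
\end{itemize}
It is \emph{simplified} if $A_U$, $\dashrightarrow$ and $\rightleftarrows$ are
empty. A \emph{configuration} is a set $A_{conf}\subseteq A_C$.
\end{definition}

\begin{definition}[\cite{DMM18,Mailly20}]
A \emph{completion} under the configuration $A_{conf}$ is an AF whose arguments
are those of $A_F$, those of $A_{conf}$, and any subset of $A_U$. Between these
arguments, its attacks are all the fixed and control attacks, any subset of the
uncertain attacks, and one or both directions of each conflict in
$\rightleftarrows$.
\end{definition}

\section{Possible Controllability}\label{sec:main}
\subsection{The Decision Problems}
For $\sigma\in\{\co,\gr,\stb,\pr\}$, the problems of \cite{Mailly20} take as
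input a CAF and a target $T\subseteq A_F$.
\begin{description}
\item[$\Control_{\sigma,\sk}$] Is there a completion, under some configuration,
  in which every $\sigma$-extension includes $T$?
\item[$\Control_{\sigma,\cred}$] Is there a completion, under some
  configuration, in which some $\sigma$-extension includes $T$?
\end{description}
As in \cite{Mailly20}, the skeptical problem does not require an extension to
exist. Remark~\ref{rem:existence} covers the other convention.

\subsection{From Formulas to CAFs}
\begin{definition}\label{def:reduction}
Let $\varphi$ be a CNF formula with blocks $X,Y,Z$. The arguments of
$\caf_\varphi$ are the literals over $X\cup Y\cup Z$, the clauses of $\varphi$,
and a new argument $t$. The attacks are as follows.
\begin{enumerate}
\item Each literal attacks its complement, except that $\neg x$ does not attack
  $x$ when $x\in X$.
\item Each literal attacks the clauses that contain it.
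\item Each clause attacks itself, $t$, and all the literals over $Z$.
\end{enumerate}
The positive literals $x\in X$ are the control arguments, and their attacks are
the control attacks. All other arguments and attacks are fixed.
\end{definition}

No control argument is attacked, so this is a well-formed simplified CAF. It can
be built in polynomial time. Its configurations are the sets $\alpha\cap X$, one
for each assignment $\alpha$ to $X$. The configuration $\alpha\cap X$ has a
single completion $\af_\alpha$, obtained by deleting each $x$ such that
$\neg x\in\alpha$. In $\af_\alpha$, the members of $\alpha$ are unattacked, and
they attack all the other remaining literals over $X$.

\begin{lemma}\label{lem:complete}
The complete extensions of $\af_\alpha$ are exactly the following sets, where
$L$ ranges over the consistent sets of literals that include $\alpha$:
\begin{itemize}
\item[(a)] $L\cup\{t\}$, where $L$ satisfies $\varphi$;
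\item[(b)] $L$, where $L$ does not satisfy $\varphi$ and has no literal over $Z$.
\end{itemize}
\end{lemma}

\begin{proof}
A complete extension includes the unattacked set $\alpha$. Being conflict-free,
it contains no clause and no complementary pair. So it is $L$ or $L\cup\{t\}$
for some consistent $L\supseteq\alpha$. Conversely, any set $S$ of this form is
a conflict-free set of arguments of $\af_\alpha$. We compute what $S$ defends.
\begin{itemize}
\item It defends no clause $c$. To counter the self-attack of $c$, it would have
  to contain an attacker of $c$, and then also to attack that member of itself.
\item It defends $t$ iff it attacks every clause, that is, iff $L$ satisfies
  $\varphi$.
\item It defends a literal $\ell$ over $X\cup Y$ iff $\ell\in L$. Over $X$, the
  literal is either in $\alpha$ and unattacked, or outside $L$ and attacked by
  an unattacked argument. Over $Y$, its only attacker is $\bar\ell$, which $S$
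  attacks iff $\ell\in L$.
\item It defends a literal $\ell$ over $Z$ iff it attacks $\bar\ell$ and every
  clause, that is, iff $\ell\in L$ and $L$ satisfies $\varphi$.
\end{itemize}
Thus $S$ equals the set of arguments that it defends exactly in cases (a)
and~(b).
\end{proof}

\begin{example}\label{ex:caf}
Figure~\ref{fig:caf} shows $\caf_\varphi$ for $X=\{x\}$, $Y=\{y\}$, $Z=\{z\}$
and the clauses $c_1=\{\neg y,z\}$ and $c_2=\{x,\neg z\}$. If the agent uses
$x$, the preferred extensions are $\{x,y,z,t\}$, $\{x,\neg y,z,t\}$ and
$\{x,\neg y,\neg z,t\}$, and all of them contain $t$. If she withholds $x$, they
are $\{\neg x,\neg y,\neg z,t\}$ and $\{\neg x,y\}$. The last set cannot grow,
since no value of $z$ then satisfies both clauses.
\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,thick,
  fixedarg/.style={circle,draw,minimum size=8mm,inner sep=0pt},
  controlarg/.style={rectangle,draw,minimum size=7mm,inner sep=0pt}]
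\node[fixedarg] (y) at (0,0) {$y$};
\node[fixedarg] (ny) at (1.5,0) {$\neg y$};
\node[fixedarg] (z) at (3.3,0) {$z$};
\node[fixedarg] (nz) at (5.1,0) {$\neg z$};
\node[controlarg] (x) at (6.9,0) {$x$};
\node[fixedarg] (nx) at (8.4,0) {$\neg x$};
\node[fixedarg] (c1) at (2.8,1.7) {$c_1$};
\node[fixedarg] (c2) at (5.6,1.7) {$c_2$};
\node[fixedarg] (t) at (4.2,2.6) {$t$};
\path[<->] (y) edge (ny) (z) edge (nz) (z) edge (c1) (nz) edge (c2);
\path[->] (ny) edge (c1) (c1) edge (nz) (c2) edge (z)
  (c1) edge (t) (c2) edge (t)
  (c1) edge[loop left] (c1) (c2) edge[loop right] (c2);
\path[->,line width=2pt] (x) edge (nx) (x) edge (c2);
\end{tikzpicture}
\caption{The CAF of Example~\ref{ex:caf}. The square is the control argument.}
\label{fig:caf}
\end{figure}

\subsection{Computational Complexity}
In the upper bounds, $\exists\af$ stands for the choice of a configuration and
of a completion under it. This choice has polynomial size and can be checked in
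polynomial time. The variables $S$ and $S'$ range over sets of arguments of
$\af$, and extensions are those of $\af$.

\begin{proposition}\label{prop:skeptical}
The problem $\Control_{\sigma,\sk}$ is
\begin{itemize}
\item \NP-complete for $\sigma\in\{\co,\gr\}$;
\item $\Sigma_2^P$-complete for $\sigma=\stb$;
\item $\Sigma_3^P$-complete for $\sigma=\pr$.
\end{itemize}
Hardness holds already for simplified CAFs and one-element targets.
\end{proposition}

\begin{proof}
\emph{Complete and grounded semantics.} Let $Y=Z=\emptyset$ and $T=\{t\}$.
Then $L=\alpha$ in Lemma~\ref{lem:complete}. So $\af_\alpha$ has a unique
complete extension, which contains $t$ iff $\alpha$ satisfies $\varphi$. This
reduces (Q1) to both problems. Since the grounded extension is the least
complete one, both problems have the \NP{} form
\[
\exists\af:\ T\text{ is included in the grounded extension}.
\]

\emph{Stable semantics.} Let $Z=\emptyset$ and $T=\{c\}$, where $c$ is any
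clause. No conflict-free set contains $c$, so every stable extension of
$\af_\alpha$ includes $T$ iff there is no stable extension. If
$\alpha\cup\beta$ satisfies $\varphi$, then $\alpha\cup\beta\cup\{t\}$ attacks
all the clauses and all the other literals, so it is stable. Conversely, a
stable extension is complete and attacks every clause. It is therefore of
type~(a), and its literals extend to some $\alpha\cup\beta$ that satisfies
$\varphi$. Hence $\af_\alpha$ has no stable extension iff no $\alpha\cup\beta$
satisfies $\varphi$. This reduces (Q2) to the problem, which has the
$\Sigma_2^P$ form
\[
\exists\af\ \forall S:\ S\text{ stable}\Rightarrow T\subseteq S.
\]

\emph{Preferred semantics.} Let $T=\{t\}$, and fix $\alpha$. Suppose that for
every $\beta$ some $\alpha\cup\beta\cup\gamma$ satisfies $\varphi$. A complete
extension without $t$ is of type~(b), so it is included in some
$\alpha\cup\beta$. It is then strictly included in an extension
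$\alpha\cup\beta\cup\gamma\cup\{t\}$ of type~(a). Hence every preferred
extension contains $t$.

Suppose instead that, for some $\beta$, no $\alpha\cup\beta\cup\gamma$ satisfies
$\varphi$. Then no consistent superset of $\alpha\cup\beta$ satisfies $\varphi$.
So $\alpha\cup\beta$ is a maximal extension of type~(b), and no extension of
type~(a) includes it. It is therefore preferred, and it omits $t$. This reduces
(Q3) to the problem, which has the $\Sigma_3^P$ form
\[
\exists\af\ \forall S\ \exists S':\
(S\text{ complete}\wedge T\not\subseteq S)\Rightarrow
(S'\text{ complete}\wedge S\subsetneq S').\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:credulous}
The problem $\Control_{\sigma,\cred}$ is \NP-complete for each
$\sigma\in\{\co,\gr,\stb,\pr\}$. Hardness holds already for simplified CAFs and
one-element targets.
\end{proposition}

\begin{proof}
Again let $Y=Z=\emptyset$ and $T=\{t\}$. If $\alpha$ satisfies $\varphi$, the
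unique complete extension $\alpha\cup\{t\}$ of $\af_\alpha$ is grounded and
preferred, and we saw above that it is stable. Otherwise no complete extension
contains $t$, so no $\sigma$-extension does. This reduces (Q1) to all four
problems.

For $\sigma=\gr$, the credulous and skeptical problems coincide. For
$\sigma\in\{\co,\stb\}$, the problem has the \NP{} form
\[
\exists\af\ \exists S:\ S\text{ is a $\sigma$-extension}\wedge T\subseteq S.
\]
The problem for $\pr$ is the same as for $\co$, because each complete extension
of a finite AF lies in a maximal one.
\end{proof}

This completes the proof of the classification. We add two by-products.

\begin{remark}\label{rem:iaf}
Declare the arguments $x\in X$ uncertain rather than controlled, and their
attacks fixed. The completions are still the AFs $\af_\alpha$. The same proof
thus gives the eight lower bounds of \cite{BNR18} on possible acceptance in
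Incomplete AFs that are invoked in \cite{Mailly20}.
\end{remark}

\begin{remark}\label{rem:existence}
The problem $\Control_{\stb,\sk}$ remains $\Sigma_2^P$-complete if the completion
is required to have a stable extension. For membership, guess one along with
$\af$. For hardness, let $Z=\emptyset$, add a fixed argument $f$ that attacks $t$
and all the clauses and is attacked only by $t$, and take $T=\{f\}$. Every set
$\alpha\cup\beta\cup\{f\}$ is now stable. A stable extension without $f$ must
attack all the clauses with a consistent set of literals including $\alpha$.
Conversely, $\alpha\cup\beta\cup\{t\}$ is stable when $\alpha\cup\beta$ satisfies
$\varphi$. So $f$ is in all the stable extensions iff no $\alpha\cup\beta$
satisfies $\varphi$.
\end{remark}

\section{Related Work}\label{sec:related}
The classification is due to Mailly \cite{Mailly20}, and its lower bounds go back
to \cite{BNR18} (see also the journal version \cite{BJNNR21}). Mailly also states
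that the complexity is unchanged for simplified CAFs. His reduction does not
cover this case, as it uses uncertainty and no control arguments. On simplified
CAFs, possible controllability coincides with the original notion of
controllability \cite{DMM18}, whose complexity was determined by Niskanen,
Neugebauer and J\"arvisalo \cite{NNJ20}. We claim no new complexity bound.

The ingredients of Definition~\ref{def:reduction} are classical. Opposite
literals that attack each other and their clauses, with clauses that attack a
target, form the standard translation \cite{DT96,DD18}. Encoding the outermost
block by optional arguments follows \cite{BNR18}. Sadowski and Chudziak
\cite{SC27} use a similar encoding for the grounded semantics in a related model.
Placing each clause on an odd cycle, here a loop, so that stable sets must attack
it, goes back to Chv\'atal's reduction for kernels \cite{Chvatal73}. Making the
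innermost literals defensible only when the formula is satisfied is the idea of
Dunne and Bench-Capon \cite{DBC02}.

The simplification comes from the way these ingredients are combined. In the
textbook reductions \cite{DD18}, $t$ attacks an auxiliary argument. For skeptical
stable acceptance, this argument must be accepted whenever the formula is false.
For skeptical preferred acceptance, it attacks the literals over $Z$ and must
never be accepted. The two tasks thus use different graphs. The second also
needs an argument along odd cycles to exclude the clauses from the extensions
(see \cite[Lemma~1]{Dvorak12} for the analysis of one variant). Our third attack
rule removes the auxiliary argument and this step. What a candidate set defends
can be read off directly, and one list of complete extensions serves all eight
problems. In exchange, our instances contain self-attacks, which the definition
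of a CAF allows.

The upper bounds are routine guess-and-check arguments, as in
\cite{BNR18,Mailly20,MaillyRich20}. In the credulous case we guess the extension
together with the completion, as \cite{MaillyRich20} does for Rich Incomplete
AFs. This avoids the logical encodings on which the corresponding proof in
\cite{Mailly20} relies.

\section{Conclusion}\label{sec:conclusion}
We have derived the complexity of possible controllability under Dung's four
semantics from three attack rules and one lemma. Table~\ref{tab:summary} collects
the results. From one lower bound to the next, only the target and the number of
quantifier blocks change. It would be interesting to know whether an equally
uniform proof exists for the original notion of controllability, where the target
must be accepted in every completion.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c|c}
Acceptance & Semantics & Complexity & Reduction from & Target\\ \hline
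$\sk$ & $\co,\gr$ & \NP-complete & (Q1) & $t$\\
$\sk$ & $\stb$ & $\Sigma_2^P$-complete & (Q2) & any clause\\
$\sk$ & $\pr$ & $\Sigma_3^P$-complete & (Q3) & $t$\\
$\cred$ & $\co,\gr,\stb,\pr$ & \NP-complete & (Q1) & $t$
\end{tabular}
\caption{The classification of \cite{Mailly20}, with all lower bounds obtained
from $\caf_\varphi$.}
\label{tab:summary}
\end{table}

\end{document}
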